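\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Exp}{{\sf E}}
\newcommand{\Pro}{{\sf P}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\sgn}{sgn}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{The Worst-Case Price of Response Revision\\ in Computerized Adaptive Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In computerized adaptive testing (CAT), each item is chosen on the basis of earlier answers. If these answers are later changed, the items may turn out to have been poorly chosen. We determine how much Fisher information must be lost in this way. We assume that the final responses follow a calibrated item response model, which excludes the use of later items as clues. The first responses and the timing of the revisions are arbitrary. For every smooth model with a compact ability range and item bank, we characterize the attainable concave bounds on the worst-case loss and give a formula for the asymptotic price of one changed answer. For binary items, under monotonicity and uniqueness conditions, a single explicit design is asymptotically optimal at every ability and every revision rate, among designs that are efficient without revision. In the Rasch model with unrestricted difficulties the price is two items. If at most a fraction $\rho<1/2$ of the $n$ answers is changed, then $n$ times the minimax mean squared error, over all designs and estimators, tends to $4/(1-2\rho)$ as first $n$ and then the ability range grow. Under the standard maximum likelihood design, by contrast, about $4\sqrt n$ changes can make consistent estimation impossible.
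\end{abstract}

\noindent\textit{MSC:} Primary 62L05; secondary 62P15, 62C20.\\
\textit{Keywords:} Computerized adaptive testing, item response theory, minimax theory, response revision, sequential design.

\section{Introduction}

A computerized adaptive test estimates an ability $\theta$ from items that are selected while the test is running. The standard rule \cite{lord,wu} administers the item with the largest Fisher information at the current maximum likelihood estimate (MLE). Under regularity conditions, such a test is asymptotically as informative as one assembled with knowledge of $\theta$. See \cite{yw,cy} for logistic models and \cite{lz,kam,ll} for recent extensions.

This theory treats every answer as final. Examinees would like to review and change their answers, and one long-standing objection is that revision spoils the match between items and ability. The evidence is mixed. In the experiment of Lunz, Bergstrom and Wright \cite{lunz}, review reduced efficiency by about one percent. On the other hand, Wainer \cite{wainer} observed that an examinee may answer wrongly on purpose, receive an easy test, and then correct everything. Even without revision, a CAT can be slow to recover from early mistakes \cite{cy08,rl}. Restricted forms of review have been studied, mainly by simulation \cite{stocking,han}.

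Wang, Fellouris and Chang \cite{wfc15,wfc17} gave the first rigorous analysis of CAT with revision. In their design, first responses follow the nominal response model, and each revision follows that model conditioned on the categories not yet used. They proved consistency and, when the number of revisions is $o_p(n)$, the usual asymptotic variance. The approach was extended to other item models in \cite{wfc19}. It scores all of the answers, including the withdrawn ones, and it needs a specified law for the revised answers. Items with only two options were left as an open problem in \cite{wfc15}. These results show that revision can be harmless under a particular model. They do not say how much it must cost, or which design makes the cost smallest.

We answer these two questions for tests that are scored as on paper, by the final answers. We assume that the \emph{final} responses follow the calibrated model, and we leave the earlier responses unmodeled. This assumption neither contains nor is contained in that of \cite{wfc15}. It accommodates two-option items, careless mistakes and Wainer's strategy, and it needs no calibration of revision behavior. It excludes examinees who extract clues from later items \cite{kingsbury}. We measure the loss by the number $W_n$ of \emph{wasted items}: the test has the information of $n-W_n$ ideally chosen items. We write $R_n$ for the number of items whose final answer differs from the first.

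Our first contribution concerns any smooth model with a compact ability range and item bank. We give a necessary and sufficient condition for a concave bound on $\Exp W_n/n$ in terms of $\Exp R_n/n$ to be asymptotically attainable (Theorems \ref{t:game} and \ref{t:char}). In particular, the smallest attainable number of wasted items per changed answer is
\begin{equation}\label{price}
\kappa^*=\sup_{\mu}\ \inf_{b}\
\frac{\int [1-J(\theta;b)/J^*(\theta)]\,\mu(d\theta)}{\min_q\int\|q-p(\theta;b)\|\,\mu(d\theta)}.
\end{equation}
Here $p(\theta;b)$ and $J(\theta;b)$ are the response distribution and the information of item $b$, $J^*=\max_bJ$, and $\|\cdot\|$ is total variation distance. The supremum is over finitely supported priors and the minimum is over response distributions.

Our second contribution is an explicit solution for binary items with increasing response curves and an essentially unique most informative item. We keep the maximum information rule and replace the interim MLE by a weighted median. Among designs that are efficient without revision, this one is asymptotically optimal at every ability and every revision rate simultaneously (Theorem \ref{t:binary}). For logistic items with unrestricted difficulties, a common discrimination and a common guessing parameter $\gamma$, the price is $4/(3-\sqrt{1+8\gamma})$.

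Our third contribution is a finer analysis of the Rasch model with unrestricted difficulties. For the standard design, the worst-case cost of $k$ changes is of order $k^2$ when $\log n\le k\le\sqrt n$, and about $4\sqrt n$ changes can leave the whole test with bounded information (Theorem \ref{t:standard}). A different design, which knows neither $k$ nor $n$, wastes $2k+O(\sqrt{k\log n}+\log n)$ items (Theorem \ref{t:rasch}). On a wide ability range no design improves on the factor 2, even if it knows $k$. This determines the minimax mean squared error (Theorem \ref{t:minimax}).

The methods have several sources. Theorem \ref{t:game} follows the pattern of repeated games with incomplete information \cite{am}: the lower bound uses non-revealing play, and the upper bound is an approachability argument \cite{blackwell} with exponential weights \cite{cbl}. Our explicit designs are variants of probabilistic bisection \cite{horstein} and, more closely, of the density updates of Paes Leme, Podimata and Schneider \cite{pps}. For search and convex optimization with corrupted feedback, \cite{pps} obtains regret of the order of the corruption plus a logarithmic term; see also \cite{rivest} on searching with lies. In our problem the uncorrupted responses are themselves random, and the aim is the exact constant.

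Section 2 describes the item response models. Section 3 formulates the revision problem and solves it for compact models. Section 4 treats binary items and returns to the nominal response model. Section 5 is devoted to the Rasch model, and Section 6 concludes.

\section{Item response models}

The ability $\theta$ lies in a nondegenerate interval $\Theta$. An item has a parameter $b$ in a bank $\bB$ and $m\ge2$ response categories $0,\dots,m-1$, with probability vector $p(\theta;b)=(p_y(\theta;b))_y$. As in \cite{cy,wfc15}, each parameter value is available any number of times. Let $J(\theta;b)$ be the Fisher information of the item, and put
\[
J^*(\theta)=\max_{b\in\bB}J(\theta;b),\qquad \ell(\theta;b)=1-\frac{J(\theta;b)}{J^*(\theta)}\in[0,1].
\]

We call the model \emph{compact} if $\Theta$ is compact, $\bB$ is a compact metric space, $J^*>0$, and the $p_y$ are positive and, together with their first two $\theta$-derivatives, jointly continuous. Then $p$ and $\ell$ are jointly continuous, and Lipschitz in $\theta$ uniformly in $b$. An example is the nominal response model
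\begin{equation}\label{nominal}
p_y(\theta;b)\propto\exp(a_y\theta+c_y),\qquad b=(a_y,c_y)_y,
\end{equation}
with compact $\Theta$ and a compact bank in which no item has all its slopes $a_y$ equal.

We also consider the \emph{logistic model}, in which $\Theta=\bB=\bR$, $m=2$ and
\begin{equation}\label{logistic}
p_1(\theta;b)=\gamma+(1-\gamma)H(\theta-b),\qquad H(x)=\frac{e^x}{1+e^x},
\end{equation}
for a fixed $\gamma\in[0,1)$. A common discrimination parameter can be absorbed into the scale of $\theta$. The case $\gamma=0$ is the Rasch model.

For probability vectors we write $\|q-p\|=\max_{f\in[0,1]^m}\langle f,q-p\rangle$. Throughout, $n\ge2$, $0/0=0$ and $x/0=\infty$ for $x>0$. Constants $C$ depend only on the model and may change from line to line. Constants $C_\theta$ may also depend on $\theta$ and on the initial weights of a design. No constant depends on the revision strategy.

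\section{CAT with unmodeled response revision}

\subsection{Setup and modeling assumptions}

The test has $n$ items. When item $b_i$ is presented, the examinee gives a \emph{first response} $Y_i$. Any answer may be changed at any time and any number of times, including after the last item. The answer to item $i$ that is eventually submitted is the \emph{final response} $X_i$. A \emph{design} is a possibly randomized rule that selects $b_i$ from the items, responses and changes observed so far.

Let $\cF_{i-1}$ be generated by everything observed up to and including the selection of $b_i$, together with $X_1,\dots,X_{i-1}$, and let $\cF_n$ contain the complete record. The design need not know $X_1,\dots,X_{i-1}$ when it selects $b_i$. Our only assumption on the examinee is
\begin{equation}\label{assume}
\Pro_\theta(X_i=y\mid\cF_{i-1})=p_y(\theta;b_i),\qquad 1\le i\le n .
\end{equation}
One may think of $X_i$ as the considered answer, which the examinee may reach or disclose only later. A \emph{revision strategy} is any behavior consistent with \eqref{assume}. In particular, $Y_i$ may depend on $\theta$, on $X_i$, on the past and on private randomization.

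\subsection{Problem formulation}

Define
\[
I_n(\theta)=\sum_{i=1}^nJ(\theta;b_i),\qquad
W_n=\sum_{i=1}^n\ell(\theta;b_i)=n-\frac{I_n(\theta)}{J^*(\theta)},\qquad
R_n=\sum_{i=1}^n\ind{X_i\ne Y_i}.
\]
The \emph{loss profile} of a design is
\[
w_n(\theta,\rho)=\sup\{\Exp_\theta W_n/n:\ \Exp_\theta R_n\le\rho n\},\qquad 0\le\rho\le1,
\]
where the supremum is over revision strategies. It is nondecreasing in $\rho$, and it is concave because strategies can be mixed. A sequence of designs is \emph{efficient} if $w_n(\theta,0)\to0$ for every $\theta$.

A function $g$ is \emph{attainable} if one sequence of designs satisfies $\limsup_nw_n(\theta,\rho)\le g(\theta,\rho)$ for all $\theta$ and $\rho$. The \emph{price of revision} $\kappa^*$ is the infimum of the $\kappa\ge0$ for which $\min(1,\kappa\rho)$ is attainable.

\subsection{Asymptotic analysis}

An examinee can hide his or her ability from the design, at a cost measured by total variation.

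\begin{lemma}\label{l:couple}
Let $b\mapsto q_b$ be a measurable family of probability vectors. For every $\theta$ there is a revision strategy under which $Y_i$ has conditional law $q_{b_i}$ given $\cF_{i-1}$ and
\[
\Pro_\theta(X_i\ne Y_i\mid\cF_{i-1})=\|q_{b_i}-p(\theta;b_i)\|.
\]
Under these strategies, for any design, the law of $(b_i,Y_i)_{i\le n}$ does not depend on $\theta$.
\end{lemma}

\begin{proof}
Draw $(X_i,Y_i)$ from a maximal coupling of $p(\theta;b_i)$ and $q_{b_i}$, and postpone all changes until the last item has been answered. While selecting items, the design sees only responses drawn from the $q_{b_i}$.
\end{proof}

A triple $(\theta,\alpha,\kappa)$ represents the requirement $\Exp_\theta W_n\le\alpha n+\kappa\Exp_\theta R_n$. For a nonempty set $G\subset\Theta\times[0,1]\times[0,\infty)$ of triples, let
\begin{equation}\label{V}
V(G)=\sup_\mu\ \min_{b\in\bB}\Big\{\int[\ell(\theta;b)-\alpha]\,d\mu-\min_q\int\kappa\,\|q-p(\theta;b)\|\,d\mu\Big\},
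\end{equation}
where $\mu$ ranges over the finitely supported probability measures on $G$. This quantity involves only a single item, but it determines whether all the requirements can be met together.

\begin{thm}\label{t:game}
Consider a compact model. If $1\le K\le n$ and $G\subset\Theta\times[0,1]\times[0,K]$ is nonempty, then
\[
nV(G)\le\inf_{\rm designs}\ \sup_{(\theta,\alpha,\kappa)\in G}\ \sup_{\rm strategies}\Exp_\theta[W_n-\alpha n-\kappa R_n]\le nV(G)+CK\sqrt{n\log n}.
\]
The upper bound is achieved by a deterministic design that uses only first responses.
\end{thm}

\begin{proof}
Fix $\mu$ and let $v(\mu)$ be the minimum over $b$ in \eqref{V}. By continuity and compactness there is a measurable choice $q_b$ of the minimizing $q$. Give each atom of $\mu$ the strategy of Lemma \ref{l:couple}. The items have the same law for all atoms, so for any design
\begin{equation}\label{lower}
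\int\Exp_\theta[W_n-\alpha n-\kappa R_n]\,d\mu
=\sum_{i=1}^n\Exp\int\big[\ell(\theta;b_i)-\alpha-\kappa\|q_{b_i}-p(\theta;b_i)\|\big]d\mu\ge n\,v(\mu).
\end{equation}
This proves the lower bound.

For the upper bound, choose $(\theta_e,\alpha_e,\kappa_e)\in G$, $1\le e\le N\le Cn^4$, so that every point of $G$ is within $1/n$ of one of them in each coordinate. For probability weights $(\mu_e)$ and any $b$, the bilinear minimax theorem gives
\[
\min_q\sum_e\mu_e\kappa_e\|q-p(\theta_e;b)\|
=\max_{(f_e)}\ \min_y\sum_e\mu_e\big[f_e(y)-\langle f_e,p(\theta_e;b)\rangle\big],
\]
where $f_e\in[0,\kappa_e]^m$. Hence there are an item $b$ and vectors $f_e$ such that
\begin{equation}\label{halfspace}
\sum_e\mu_ez_e(y)\le V(G)\quad\text{for every }y,
\end{equation}
where $z_e(y)=\ell(\theta_e;b)-\alpha_e-f_e(y)+\langle f_e,p(\theta_e;b)\rangle\in[-2K,2K]$.

At step $i$ take $\mu_e$ proportional to $\exp\{\eta\sum_{j<i}z_{e,j}(Y_j)\}$, with $\eta=K^{-1}\sqrt{(\log n)/n}$, and let $b_i$, $f_{e,i}$, $z_{e,i}$ be as in \eqref{halfspace}. By Hoeffding's lemma, the logarithm of the sum of the unnormalized weights increases by at most $\eta V(G)+2\eta^2K^2$ at each step. Therefore, for every $e$ and every sequence of first responses,
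\begin{equation}\label{hedge}
\sum_{i=1}^nz_{e,i}(Y_i)\le nV(G)+\frac{\log N}{\eta}+2\eta nK^2\le nV(G)+CK\sqrt{n\log n}.
\end{equation}

Let $(\theta,\alpha,\kappa)\in G$ and let $e$ be an index approximating it. Since $f_{e,i}(Y_i)\le f_{e,i}(X_i)+\kappa_e\ind{X_i\ne Y_i}$,
\[
\ell(\theta;b_i)-\alpha-\kappa\ind{X_i\ne Y_i}\le z_{e,i}(Y_i)+\big[f_{e,i}(X_i)-\langle f_{e,i},p(\theta_e;b_i)\rangle\big]+C/n.
\]
By \eqref{assume}, the bracket has conditional mean at most $CK/n$ given $\cF_{i-1}$. Summing, taking expectations and applying \eqref{hedge} completes the proof.
\end{proof}

\begin{thm}\label{t:char}
Consider a compact model. Let $g:\Theta\times[0,1]\to[0,1]$ be continuous, concave and nondecreasing in its second argument, and let
\[
G_g=\{(\theta,\alpha,\kappa)\in\Theta\times[0,1]\times[0,\infty):\ g(\theta,\rho)\le\alpha+\kappa\rho\ \text{ for all }\rho\in[0,1]\}.
\]
Then $g$ is attainable if and only if $V(G_g)\le0$. The price of revision is given by \eqref{price}.
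\end{thm}

\begin{proof}
Suppose $V(G_g)\le0$. Apply Theorem \ref{t:game} to $G_g\cap\{\kappa\le n^{1/4}\}$, which contains the triples $(\theta,1,0)$. The resulting designs satisfy $\limsup_nw_n(\theta,\rho)\le\alpha+\kappa\rho$ for every triple in $G_g$. The infimum of these affine functions is $g(\theta,\rho)$, so $g$ is attainable.

Suppose instead that $v(\mu)>0$ for some $\mu$ on $G_g$, and that a sequence of designs attains $g$. By \eqref{lower}, there are an atom $(\theta,\alpha,\kappa)$ and strategies for which $\Exp_\theta[W_n-\alpha n-\kappa R_n]\ge nv(\mu)$ along a subsequence. Along a further subsequence, $\Exp_\theta R_n/n$ converges to some $\rho$. For every $\varepsilon>0$ we obtain
\[
\alpha+\kappa\rho+v(\mu)\le g(\theta,\min(1,\rho+\varepsilon))\le\alpha+\kappa(\rho+\varepsilon),
\]
which is false for small $\varepsilon$.

Finally, let $G=\Theta\times\{0\}\times\{\kappa\}$ and $g=\min(1,\kappa\rho)$. If $V(G)\le0$, then $g$ is attainable by Theorem \ref{t:game}. If $g$ is attainable, then $V(G)\le V(G_g)\le0$. The inequality $V(G)\le0$ says that for every prior some item has ratio at most $\kappa$ in \eqref{price}. This proves the formula.
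\end{proof}

\section{Design of CAT with binary items}

\subsection{Adaptive ability estimation by a weighted median}

The design of Theorem \ref{t:game} depends on the bound that is sought. We now give a simpler design that does not. Suppose that each response has a score $s(y;b)\in[0,1]$ whose mean
\[
P(\theta;b)=\sum_ys(y;b)p_y(\theta;b)
\]
is nondecreasing and Lipschitz in $\theta$, uniformly in $b$. For binary items we take $s(y;b)=y$. Let $\beta(t)$ be a measurable choice of an item maximizing $J(t;\cdot)$.

Fix a positive continuous density $\omega_0$ on $\Theta$, and put $\lambda=\min\{1/2,\sqrt{(\log n)/n}\}$. The \emph{median design} takes $t_i$ to be the median of $\omega_{i-1}$, administers $b_i=\beta(t_i)$, and sets
\begin{equation}\label{median}
\omega_i(x)=\omega_{i-1}(x)\big\{1+\lambda\sgn(x-t_i)\,[s(Y_i;b_i)-P(t_i;b_i)]\big\}.
\end{equation}
Since $t_i$ divides the mass equally, $\omega_i$ is again a positive probability density.

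\begin{proposition}\label{p:median}
Under the median design and any revision strategy,
\[
\Exp_\theta\sum_{i=1}^n|P(\theta;b_i)-P(t_i;b_i)|\le\Exp_\theta R_n+C_\theta\sqrt{n\log n}.
\]
\end{proposition}

\begin{proof}
Let $U=\Theta\cap[\theta-1/n,\theta+1/n]$, so that $\log(1/\omega_0(U))\le C_\theta\log n$. Let $\sigma_i\in[-1,1]$ be the average of $\sgn(x-t_i)$ under $\omega_0$ conditioned on $U$. It is $\cF_{i-1}$-measurable. From $\int_U\omega_n\le1$, Jensen's inequality, and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we get
\[
0\ge\log\omega_0(U)+\lambda\sum_{i=1}^n\sigma_i[s(Y_i;b_i)-P(t_i;b_i)]-n\lambda^2 .
\]
Replacing each $Y_i$ by $X_i$ changes the sum by at most $R_n$. Hence, by \eqref{assume},
\[
\Exp_\theta\sum_{i=1}^n\sigma_i[P(\theta;b_i)-P(t_i;b_i)]\le\Exp_\theta R_n+C_\theta\sqrt{n\log n}.
\]
If $|\theta-t_i|>1/n$, then $\sigma_i=\sgn(\theta-t_i)$ and the $i$th term equals $|P(\theta;b_i)-P(t_i;b_i)|$. Otherwise both quantities are at most $C/n$ in absolute value.
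\end{proof}

\subsection{Asymptotic analysis}

Define
\[
d(\theta,t)=|P(\theta;\beta(t))-P(t;\beta(t))|,\qquad
\kappa(\theta)=\sup_{t\in\Theta}\frac{\ell(\theta;\beta(t))}{d(\theta,t)},
\]
and, for $\rho\ge0$,
\begin{equation}\label{gstar}
g^*(\theta,\rho)=\sup\Big\{\int\ell(\theta;\beta(t))\,\nu(dt):\ \int d(\theta,t)\,\nu(dt)\le\rho\Big\},
\end{equation}
where $\nu$ ranges over the finitely supported probability measures on $\Theta$. The function $g^*(\theta,\cdot)$ is nonnegative, nondecreasing and concave. If $\kappa(\theta)<\infty$, it is bounded by $\kappa(\theta)\rho$, and so it is Lipschitz with constant $\kappa(\theta)$.

The mean of a bounded random vector lies in the convex hull of its range. Apply this to $(d(\theta,t_i),\ell(\theta;\beta(t_i)))$ with $i$ uniform on $\{1,\dots,n\}$. Proposition \ref{p:median} then shows that, when $\kappa(\theta)<\infty$, the median design satisfies
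\begin{equation}\label{upper}
w_n(\theta,\rho)\le g^*(\theta,\rho)+C_\theta\sqrt{(\log n)/n}\qquad\text{for all }\rho\in[0,1].
\end{equation}
In a compact model in which $\partial P/\partial\theta$ is jointly continuous and positive, $\sup_\theta\kappa(\theta)$ is finite. Indeed, $\ell(\theta;\beta(t))\le C|\theta-t|$ and $d(\theta,t)\ge|\theta-t|/C$. For the logistic model everything can be computed.

\begin{lemma}\label{l:3pl}
In the logistic model \eqref{logistic}, for every $\theta$,
\[
\kappa(\theta)=\kappa_\gamma:=\frac{4}{3-\sqrt{1+8\gamma}},\qquad g^*(\theta,\rho)=\min(1,\kappa_\gamma\rho).
\]
\end{lemma}

\begin{proof}
An item with success probability $x\in(\gamma,1)$ has information proportional to $\phi(x)=(x-\gamma)^2(1-x)/x$. Let $x_0=(1+\sqrt{1+8\gamma})/4\in[1/2,1)$ and $z=2x_0-1$, so that $\gamma=x_0z\ge z^2$. Direct calculation gives
\[
\phi(x_0)-\phi(x)=(x-x_0)^2(1-z^2/x),\qquad \phi(x_0)=4x_0(1-x_0)^3 .
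\]
Thus $x_0$ is the unique maximizer and $P(t;\beta(t))=x_0$. With $x=P(\theta;\beta(t))$, the ratio defining $\kappa(\theta)$ is $h(x)/\phi(x_0)$, where $h(x)=|x-x_0|(1-z^2/x)$.

On $[x_0,1]$ the function $h$ increases to $h(1)=4x_0(1-x_0)^2$. For $x<x_0$, put $r=\sqrt{x_0}$. Since $2r^2\ge1$,
\[
h(x)=x_0+z^2-x-\frac{x_0z^2}{x}\le(r-z)^2=(1-r)^2(1+2r)^2\le(1-r)^2(2r^2+2r)^2=h(1).
\]
Hence the ratio is at most $h(1)/\phi(x_0)=1/(1-x_0)=\kappa_\gamma$. As $t\to-\infty$ we have $d(\theta,t)\uparrow1-x_0$ and $\ell(\theta;\beta(t))\to1$. Mixing such a $t$ with $t=\theta$ proves both claims.
\end{proof}

For binary items, the bound \eqref{upper} cannot be improved at any point without giving up efficiency.

\begin{thm}\label{t:binary}
Let $m=2$. Consider either the logistic model, or a compact model in which $\partial p_1/\partial\theta>0$ and $J(t;\cdot)$ has a unique maximizer for all but finitely many $t$. At an exceptional $t$, take $\beta(t)$ to be a limit of $\beta(t')$ along a sequence of nonexceptional $t'\to t$. Then, for all $\theta\in\Theta$ and $\rho\in[0,1]$:
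\begin{enumerate}
\item[(i)] every efficient sequence of designs satisfies $\liminf_nw_n(\theta,\rho)\ge g^*(\theta,\rho)$;
\item[(ii)] the median design is efficient and satisfies $w_n(\theta,\rho)\to g^*(\theta,\rho)$.
\end{enumerate}
In particular, $\kappa^*=\sup_\theta\kappa(\theta)$.
\end{thm}

\begin{proof}
Fix a nonexceptional $t$, and let an examinee of ability $\theta$ use the strategy of Lemma \ref{l:couple} with $q_b=p(t;b)$. The items then have the same law as for an examinee of ability $t$ who never revises. Efficiency gives $n^{-1}\sum_i\Exp\,\ell(t;b_i)\to0$. The function $\ell(t;\cdot)$ is bounded away from zero outside each neighborhood of $\beta(t)$. So the average of the laws of $b_1,\dots,b_n$ converges weakly to the point mass at $\beta(t)$. For binary items, $\|p(t;b)-p(\theta;b)\|=|P(t;b)-P(\theta;b)|$. Consequently,
\[
\Exp_\theta W_n/n\to\ell(\theta;\beta(t)),\qquad \Exp_\theta R_n/n\to d(\theta,t).
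\]

Now let $\rho>0$, let $\nu$ be feasible in \eqref{gstar}, and let $\varepsilon\in(0,1)$. By continuity and the choice of $\beta$, the exceptional atoms of $\nu$ can be moved to nonexceptional points while changing both integrals by at most $\varepsilon\rho$. Let the examinee never revise with probability $\varepsilon$, and otherwise draw $t$ from the modified measure and act as above. The limiting revision rate is at most $(1-\varepsilon^2)\rho<\rho$. Therefore
\[
\liminf_nw_n(\theta,\rho)\ge(1-\varepsilon)\Big(\int\ell(\theta;\beta(t))\,\nu(dt)-\varepsilon\rho\Big).
\]
This proves (i) for $\rho>0$. The case $\rho=0$ holds because $\kappa(\theta)<\infty$ gives $g^*(\theta,0)=0$. Part (ii) follows from \eqref{upper} and (i).

Designs that attain $\min(1,\kappa\rho)$ are efficient. So this function is attainable exactly when $g^*(\theta,\rho)\le\kappa\rho$ for all $\theta$ and $\rho$, that is, when $\kappa\ge\sup_\theta\kappa(\theta)$.
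\end{proof}

Guessing makes revision more expensive. In the logistic model the prices are as follows.
\begin{center}
\begin{tabular}{l|cccc}
guessing parameter $\gamma$ & $0$ & $1/5$ & $1/4$ & $1/2$\\ \hline
wasted items per changed answer & $2$ & $2.88$ & $3.15$ & $3+\sqrt5\approx5.24$
\end{tabular}
\end{center}
The worst case is approached by imitating a very weak examinee and then correcting the answers. This is Wainer's strategy, and it uses only changes from wrong to right.

\subsection{The nominal response model}

For a compact model of the form \eqref{nominal}, let $a_*$ and $a^*$ be the smallest and largest slopes of an item, and take $s(y;b)=(a_y-a_*)/(a^*-a_*)$. Then $\partial P/\partial\theta=J/(a^*-a_*)>0$, so \eqref{upper} applies and the price is finite. We obtain the limit law of \cite{wfc15} without a model for the revisions, for every $m\ge2$.

\begin{corollary}\label{c:clt}
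Consider a compact nominal response model and the median design. Let $\hat\theta_n$ maximize $\prod_ip_{X_i}(\cdot\,;b_i)$ over the extended real line. If $R_n=o_p(n)$, then $\sqrt n(\hat\theta_n-\theta)\to\cN(0,1/J^*(\theta))$ in distribution.
\end{corollary}

\begin{proof}
Since $R_n\le n$, we have $\Exp_\theta R_n/n\to0$. By \eqref{upper}, $I_n(\theta)/n\to J^*(\theta)$ in probability. By \eqref{assume}, the score $S_n(\theta)$ of the final responses is a sum of bounded martingale differences with predictable variation $I_n(\theta)$. The martingale central limit theorem gives $S_n(\theta)/\sqrt n\to\cN(0,J^*(\theta))$.

In this exponential family, $S_n'=-I_n$ and $|\partial J/\partial\theta|\le(a^*-a_*)J$. Hence $S_n(\theta+x/\sqrt n)/\sqrt n=S_n(\theta)/\sqrt n-xJ^*(\theta)+o_p(1)$ for each fixed $x$. As $S_n$ is decreasing, $\sqrt n(\hat\theta_n-\theta)\le x$ exactly when $S_n(\theta+x/\sqrt n)\le0$. The result follows.
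\end{proof}

With three categories, imitating another ability need not be the worst behavior, which is why \eqref{price} is needed. Let $\Theta=\bB=[-L,L]$ and let the response be binomial with parameters $2$ and $H(\theta-b)$. This is a nominal response model with $\beta(t)=t$ and $\ell=u^2$, where $u=\tanh((\theta-b)/2)$. Imitating ability $b$ requires changes at rate $|u|(2+|u|)/4$, so it wastes at most $4/3$ items per change.

Now take $\mu$ uniform on the integers in $[-L,L]$ and $q=(1/2,0,1/2)$ in \eqref{price}. We have $\ell\ge1-4e^{-|\theta-b|}$ and $\|q-p\|\le1/2+2e^{-|\theta-b|}$, so $\kappa^*\ge2-O(1/L)$. On the other hand, $d=|u|/2$, and \eqref{upper} gives $\kappa^*\le2$.

\section{The Rasch model}

In this section $\gamma=0$ in \eqref{logistic}. With $u_i=\tanh((\theta-b_i)/2)=2H(\theta-b_i)-1$,
\[
W_n=\sum_{i=1}^nu_i^2,\qquad I_n(\theta)=\sum_{i=1}^nH'(\theta-b_i)=\frac{n-W_n}{4}.
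\]
We now consider bounds on $R_n$ that hold almost surely.

\subsection{The standard design}

The standard design \cite{cy} starts at $b_1=0$. While all first responses agree, it moves up by one after a correct answer and down by one after a wrong answer. From then on, $b_{i+1}$ is the root of
\[
T_i(x)=\sum_{j\le i}[Y_j-H(x-b_j)].
\]
Its version truncated at a positive integer $L$ projects each $b_{i+1}$ onto $[-L,L]$, and $L=\infty$ means no truncation. If all changes are made at the end, recomputing the MLE after each change gives the same design.

\begin{thm}\label{t:standard}
\begin{enumerate}
\item[(i)] Let $k>12$ and $h=\min(k,L)$. If $Y_1=\dots=Y_k=0$, then, whatever the later first responses, $b_i\le-h/2$ for all $i\le n$ with $k<i\le k+h(k-12)/16$.
\item[(ii)] For $L=\infty$, there are strategies with $R_n\le\lceil4\sqrt n\rceil+12$ under which $I_n(\theta)$ remains bounded for each $\theta$ and no estimator is consistent at two distinct abilities.
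\item[(iii)] For $L=\infty$ and any strategy with $R_n\le k$, we have $\Exp_\theta W_n\le C_\theta(k+\log n)^2$.
\end{enumerate}
\end{thm}

Thus, for fixed $\theta$ and large $n$, the worst-case waste of the untruncated design is of order $k^2$ when $\log n\le k\le\sqrt n$. With truncation, (i) shows that the waste per change can still be of order $L$.

\begin{proof}
(i) For $i>k$ let $M_i=\max(-3h/4,b_{k+1},\dots,b_i)$. Since $b_{k+1}=-h$, we have $M_{k+1}=-3h/4$. It suffices to show that $M_{i+1}-M_i\le4/(k-12)$.

Suppose $b_{i+1}>M_i$. Then $T_i\ge0$ on $[M_i,b_{i+1}]$. Also $b_i<L$, so $T_{i-1}(b_i)\le0$ and $T_i(M_i)\le T_i(b_i)\le1/2$. For $x\in[M_i,b_{i+1}]$, the inequality $T_i(x)\ge0$ says that $\sum_{j\le i}H(b_j-x)$ is at least the number of wrong first responses, and hence at least $k$. The first $k$ terms add up to at most
\[
\sum_{l\ge0}H(3h/4-l)+(k-h)/2\le3k/4+3 .
\]
In the remaining terms $b_j\le x$, so $H'(x-b_j)\ge H(b_j-x)/2$. It follows that $-T_i'(x)\ge(k-12)/8$ on the interval, whose length is therefore at most $4/(k-12)$.

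(ii) Let $k=\lceil4\sqrt n\rceil+12$. Put $Y_i=0$ for $i\le k$ and $Y_i=X_i$ afterwards, and make all changes at the end. By (i),
\[
I_n(\theta)\le\sum_{l\ge0}H'(\theta+l)+ne^{-\theta-k/2},
\]
which is bounded in $n$, uniformly on compact sets of $\theta$. The strategy does not depend on $\theta$, so the Kullback--Leibler divergence between the laws of the complete record under any two abilities is bounded. These laws cannot be consistently distinguished.

(iii) Let $\Delta_i=b_{i+1}-b_i$ and $D=\max_{i\le n}|\theta-b_i|$. Let $r$ be the first $i$ with $Y_i\ne Y_1$, or $n$ if there is none. Since $|b_r|=r-1$, we have $r\le D+|\theta|+1$.

We first show that $\Delta_i$ has the sign of $Y_i-1/2$, that $|\Delta_i|\le5/2$, and that adjacent points of $\{b_1,\dots,b_{i+1}\}$ are at most 1 apart. This is clear while the first responses agree. At the first disagreement, suppose by symmetry that $Y_r=0$. Then $b_{r+1}$ solves $\sum_{j\le r}H(b_j-x)=1$. The left side is at most $\sum_{l\ge0}H(-l)<1$ at $x=b_r$, and at least $H(1/2)+H(-1/2)=1$ at $x=b_r-1/2$. So $-1/2\le\Delta_r<0$. For $i>r$,
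\begin{equation}\label{step}
\int_{b_i}^{b_{i+1}}I_i(x)\,dx=Y_i-1/2 .
\end{equation}
By induction, $I_i\ge H'(1/2)>1/5$ on the convex hull of $b_1,\dots,b_i$. If $\max_{j\le i}b_j\le x\le b_{i+1}$, then $\sum_{j\le i}H(b_j-x)\ge1$, because some first response was wrong, and so $I_i(x)\ge1/2$. The same holds to the left of the hull. By \eqref{step}, $|\Delta_i|\le5/2$ and $b_{i+1}$ is within 1 of the hull. This completes the induction.

Let $N_i$ count the $j\le i$ with $\lfloor b_j\rfloor=\lfloor b_i\rfloor$. The integrand in \eqref{step} is at least $N_iH'(7/2)$, so $|\Delta_i|\le C/N_i$. At most $2D+2$ unit intervals are visited. Hence
\begin{equation}\label{variation}
\sum_{r<i\le n}|\Delta_i|\le C(D+1)\log n .
\end{equation}

Outside an event of probability at most $1/n$, $X_i$ is the more likely response whenever $|\theta-b_i|>2\log n$. In that case a step away from $\theta$ from such a $b_i$ requires $Y_i\ne X_i$, and so $D\le|\theta|+2\log n+5(k+1)/2$. Since always $D\le|\theta|+5n/2$, we obtain $\Exp_\theta D\le C_\theta(k+\log n)$.

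Let $\Lambda_i(x;y)=-\log p_y(x;b_i)$. For $i>r$, the minimum over $x$ of $\sum_{j\le i}\Lambda_j(x;Y_j)$ exceeds the preceding minimum by at least $\Lambda_i(b_{i+1};Y_i)\ge\log2-|\Delta_i|$. Moreover, $|\Lambda_i(\theta;1)-\Lambda_i(\theta;0)|=|\theta-b_i|$. Therefore
\[
\sum_{i=1}^n\Lambda_i(\theta;X_i)\ge(n-r)\log2-\sum_{r<i\le n}|\Delta_i|-kD .
\]
By Pinsker's inequality, $\Exp_\theta[\Lambda_i(\theta;X_i)\mid\cF_{i-1}]\le\log2-u_i^2/2$. Taking expectations, and using \eqref{variation} and the bounds on $r$ and $\Exp_\theta D$, gives (iii).
\end{proof}

\subsection{A design with logarithmic overhead}

The median design attains the price 2 with a remainder of order $\sqrt{n\log n}$. Smoothing the sign function in \eqref{median} and averaging over step sizes makes the remainder logarithmic when there is no revision.

Let $\omega_0$ be the law of an independent pair $(x,\lambda)$, where $x$ is standard Cauchy and $\lambda=2^{-j}$ with probability $2^{-j}$, $j\ge1$. The \emph{smoothed design} takes $b_i$ to be the unique root of
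\[
\int\lambda\tanh\Big(\frac{x-b}{2}\Big)\,\omega_{i-1}(dx,d\lambda)=0,
\]
and sets $d\omega_i=\{1+\lambda(2Y_i-1)\tanh((x-b_i)/2)\}\,d\omega_{i-1}$. Each $\omega_i$ is a probability measure. The design does not depend on $n$.

\begin{thm}\label{t:rasch}
Use the smoothed design, and let $\theta\in\bR$.
\begin{enumerate}
\item[(i)] Let $\delta\in(0,1)$ and $\Gamma=\log(n(2+|\theta|)/\delta)$. Under any revision strategy, with probability at least $1-\delta$,
\[
W_n\le2R_n+C\big(\sqrt{R_n\Gamma}+\Gamma\big),
\]
where $C$ is an absolute constant.
\item[(ii)] If $\Pro_\theta(X_i\ne Y_i\mid\cF_{i-1})\le\rho$ for all $i$, then $\Exp_\theta W_n\le4\rho^2n+C_\theta\sqrt{n\log n}$.
\end{enumerate}
\end{thm}

\begin{proof}
Fix $\lambda=2^{-j}$, and let $A$ be the Cauchy probability of $U=[\theta-1/n,\theta+1/n]$. The logarithm of each updating factor is Lipschitz in $x$ with constant $1/2$. From $\omega_n(U\times\{\lambda\})\le1$ we get
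\[
\sum_{i=1}^n\log\{1+\lambda(2Y_i-1)u_i\}\le B_\lambda:=\log\frac1{\lambda A}+\frac12 .
\]
Put $Z=\sum_iu_i(2X_i-1-u_i)$. Using $\log(1+z)\ge z-z^2$ and replacing $Y_i$ by $X_i$ gives
\begin{equation}\label{basic}
(1-\lambda)W_n+Z\le2\sum_{i=1}^n|u_i|\ind{X_i\ne Y_i}+B_\lambda/\lambda .
\end{equation}

By \eqref{assume} and Hoeffding's lemma, $\Exp_\theta\exp(-\lambda Z-\lambda^2W_n/2)\le1$. The values of $\lambda$ sum to one. So Markov's inequality and a union bound show that, with probability at least $1-\delta$,
\[
-Z\le\lambda W_n/2+\lambda^{-1}\log(1/(\lambda\delta))\quad\text{for all }\lambda=2^{-j}.
\]
For $\lambda\ge1/(2n)$ we have $B_\lambda+\log(1/(\lambda\delta))\le C\Gamma$. Also $(1-3\lambda/2)^{-1}\le1+6\lambda$ for $\lambda\le1/2$. On the above event, \eqref{basic} therefore yields
\[
W_n\le(1+6\lambda)(2R_n+C\Gamma/\lambda)
\]
for all these $\lambda$ at once. Take the largest $\lambda=2^{-j}$ not exceeding $\min(1/2,\sqrt{\Gamma/R_n})$. It is at least $1/(2n)$, and (i) follows.

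For (ii), take expectations in \eqref{basic} with $\lambda$ of order $\sqrt{(\log n)/n}$. Since $\lambda W_n\le\lambda n$ and $2\rho|u_i|\le u_i^2/2+2\rho^2$, we get $\Exp_\theta W_n\le\Exp_\theta W_n/2+2\rho^2n+C_\theta\sqrt{n\log n}$.
\end{proof}

Part (ii) shows that changes spread evenly over the test are much cheaper than the worst case. If each answer has at most a five percent conditional chance of being changed, the asymptotic loss is at most one percent.

\subsection{Minimax ability estimation}

We finally show that the factor 2 governs the accuracy of estimation as well. Let
\[
r_n(L,\rho)=\inf\ \sup_{|\theta|\le L}\ \sup_{R_n\le\rho n}\ n\,\Exp_\theta(\tilde\theta-\theta)^2 .
\]
The infimum is over all designs and all estimators $\tilde\theta$ based on the complete record, including withdrawn answers. Both may depend on $L$ and $\rho$, and the designs need not be efficient.

\begin{thm}\label{t:minimax}
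Let $L>4$.
\begin{enumerate}
\item[(i)] For every design and every integer $0\le k\le n/2$, there are a $\theta\in[-L,L]$ and a strategy with $R_n\le k$ such that $\Exp_\theta W_n\ge2k(1-4/L)-\sqrt k$.
\item[(ii)] For $0\le\rho<1/2$,
\[
\frac{4}{1-2\rho+8\rho/L}\le\liminf_nr_n(L,\rho)\le\limsup_nr_n(L,\rho)\le\frac4{1-2\rho}.
\]
The upper bound is obtained with the smoothed design and estimators that use only the items, the final responses and $\rho$. For $\rho\ge1/2$, $\liminf_nr_n(L,\rho)\ge L$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) The case $k=0$ is trivial. Otherwise, let the examinee answer by tossing a fair coin until $k$ first responses differ from the final ones. After that $Y_i=X_i$, and all changes are made at the end. During the coin tossing the indicators $\ind{X_i\ne Y_i}$ are independent and fair. Extend this sequence indefinitely, and let $\tau$ be the time of the $k$th mismatch. It has mean and variance $2k$, so $\Exp(2k-\tau)_+\le\sqrt k$.

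Let $b_i^0$ be the items that would be administered if the coin tossing never stopped. Their law does not depend on $\theta$, and $b_i=b_i^0$ for $i\le\min(\tau,n)$. Thus
\[
W_n\ge\sum_{i\le2k}\ell(\theta;b_i^0)-(2k-\tau)_+ .
\]
Take the prior density $\psi(\theta)=L^{-1}\cos^2(\pi\theta/(2L))$ on $[-L,L]$. Since $\ell(\theta;b)=1-4H'(\theta-b)$ and $\int H'=1$, we have $\int\ell(\theta;b)\psi(\theta)d\theta\ge1-4/L$ for all $b$. Hence
\begin{equation}\label{bayes}
\int\Exp_\theta W_n\,\psi(\theta)\,d\theta\ge2k(1-4/L)-\sqrt k ,
\end{equation}
which proves (i).

(ii) For the lower bounds, use the same strategy with $k=\lfloor n\min(\rho,1/2)\rfloor$. The rule producing $Y_i$ from $X_i$ and the past does not involve $\theta$. So the likelihood of the complete record is $\prod_ip_{X_i}(\theta;b_i)$ times a factor free of $\theta$, and its Fisher information is $\Exp_\theta I_n(\theta)$. The van Trees inequality \cite{gl} bounds the Bayes risk below by the reciprocal of the average Fisher information plus $\int\psi'^2/\psi=\pi^2/L^2$. That is,
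\[
\int\Exp_\theta(\tilde\theta-\theta)^2\psi(\theta)\,d\theta\ge\Big(\frac14\int(n-\Exp_\theta W_n)\psi(\theta)\,d\theta+\frac{\pi^2}{L^2}\Big)^{-1}.
\]
Both lower bounds now follow from \eqref{bayes}.

For the upper bound we stop the score at a fixed level of information, as in \cite{ls}. Fix $\varepsilon\in(0,1-2\rho)$ and put $v=n(1-2\rho-\varepsilon)/4$. Let $S_i(x)=\sum_{j\le i}[X_j-H(x-b_j)]$, and let $\hat\theta$ be the root of $S_n$, or 0 if there is none. Define
\[
\sigma=\min\{i:I_i(\hat\theta)\ge v\}\wedge n,
\]
and let $\tilde\theta$ be the projection of $\hat\theta+S_\sigma(\hat\theta)/v$ onto $[-n,n]$. The estimates below hold for large $n$, uniformly over $|\theta|\le L$ and over strategies with $R_n\le\rho n$.

By Theorem \ref{t:rasch} with $\delta=n^{-4}$ and the Azuma--Hoeffding inequality, the event
\[
E=\{I_n(\theta)\ge v+\varepsilon n/8,\ \ |S_n(\theta)|\le3\sqrt{n\log n}\}
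\]
has probability $1-O(n^{-4})$. Its complement contributes $O(n^{-2})$ to the mean squared error.

Put $\eta=(\log n)/\sqrt n$. Since $|H''|\le H'$, we have $e^{-\eta}\le I_i(x)/I_i(x')\le e^\eta$ whenever $|x-x'|\le\eta$. On $E$ this gives $S_n(\theta+\eta)<0<S_n(\theta-\eta)$, and so $|\hat\theta-\theta|\le\eta$. It follows that, on $E$, $v\le I_\sigma(\hat\theta)\le v+1/4$ and $\sigma_-\le\sigma\le\sigma_+$, where
\[
\sigma_\pm=\min\{i:I_i(\theta)\ge ve^{\pm\eta}\}\wedge n
\]
are stopping times. Since $S_\sigma'=-I_\sigma$, the mean value theorem gives
\[
\hat\theta+S_\sigma(\hat\theta)/v-\theta=S_\sigma(\theta)/v+O(\eta^2)\qquad\text{on }E.
\]
Optional stopping gives $\Exp_\theta S_{\sigma_-}(\theta)^2\le v+1/4$. Doob's inequality gives
\[
\Exp_\theta\max_{\sigma_-\le i\le\sigma_+}[S_i(\theta)-S_{\sigma_-}(\theta)]^2\le4\Exp_\theta[I_{\sigma_+}(\theta)-I_{\sigma_-}(\theta)]=O(v\eta+1).
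\]
The projection does not increase the error, and $\eta^2=o(n^{-1/2})$. Hence $\Exp_\theta(\tilde\theta-\theta)^2\le(1+o(1))/v$. Letting $\varepsilon\downarrow0$ completes the proof.
\end{proof}

Take $L=n>4$ in part (i) and $\delta=1/n$ in Theorem \ref{t:rasch}. For every $k\le n/2$, the minimax expected waste over $|\theta|\le n$ and $R_n\le k$ is then
\[
2k+O\big(\sqrt{k\log n}+\log n\big).
\]

\section{Conclusions}

We studied CAT with unrestricted revision when only the final responses are assumed to follow the calibrated model. For compact models, the attainable concave efficiency guarantees are described by a one-item optimization problem. For binary items that satisfy the conditions of Theorem \ref{t:binary}, the median design gives the best guarantee available to an efficient design, at all abilities and revision rates at once.

The results separate two sources of inefficiency. One is unavoidable and is proportional to the number of changed answers, with factor 2 in the Rasch model. The other comes from steering the test by the interim MLE. It can be quadratic in the number of changes, and it is removed by changing the interim estimator. No further calibration is needed for this.

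There are three main limitations. First, assumption \eqref{assume} fails if examinees infer correct answers from the difficulty of later items. Second, the lower bounds describe the worst case when changes may be postponed to the end. They do not apply to tests that lock earlier answers, and typical examinees may cost much less, as Theorem \ref{t:rasch}(ii) indicates. Third, we have not optimized the remainder terms or considered exposure and content constraints. The performance of these designs at operational test lengths remains to be studied.

\end{document}
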